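# LiSP: Structured Neural Pruning to the Stable Rank, for All Inputs and at Any Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a data-free algorithm, **Li**nearizing **S**tructured **P**runing (LiSP), that reduces every hidden layer of a deep network to a width nearly linear in the stable rank of its weights. Consider a ReLU network with $L$ hidden layers, arbitrary widths and biases, and weight matrices of stable rank at most $r$ whose spectral norms have product $\Lambda$. In polynomial time, LiSP finds a $\Lambda$-Lipschitz ReLU network of the same depth and of width $\widetilde{\mathcal O}(r\varepsilon^{-2}\min\{L,\varepsilon^{-2}\})$ that is within $\varepsilon\Lambda$ of the dense network on the entire unit ball. For large $L$, depth enters through a single logarithm, and width $\mathcal O(r^2\varepsilon^{-4}\log^3(2r/\varepsilon))$ suffices at every depth. These bounds do not involve the input dimension or the original widths, and they require neither restricted isometry nor sparsity. They also cover leaky ReLU, softplus, GELU and SiLU. A lower bound of $\Omega(r/\varepsilon^2)$ shows that the dependence on $r$ is optimal up to logarithms, as is the dependence on $\varepsilon$ at bounded depth.

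## 1. Introduction

**Background.** A theory of structured pruning should say how narrow a given deep network can be made, and how to find the narrow network. Wolfe and Kyrillidis (2021) approached this question through sparse signal recovery. Their algorithm, i-SpaSP, has an error that decays polynomially in the pruned width, provided that the weights satisfy the restricted isometry property (RIP) and the hidden representations are row-compressible. The error is measured on the dataset used for pruning, and the multi-layer bound grows exponentially with depth even if all spectral norms equal one.

Later work removes some of these limitations. Shamir (2026) compresses deep networks to a width nearly linear in their stable rank, with an error that is small on average over a sample. Wang, Wang and Ziyin (2026) control the error at every input, but their width is exponential in the input dimension and they leave ReLU networks open. Control at every input is what is needed if the pruned network will meet shifted or adversarial data.

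**This Work.** We prove that the stable rank $r$ governs pruning for all inputs at once, at essentially any depth. With $\omega=\log(2r/\varepsilon)$, a uniform error of $\varepsilon\Lambda$ is achieved at width

$$
s=\mathcal O\Big(\frac{r}{\varepsilon^2}\,\min\{L,\varepsilon^{-2}\}\;\omega^2\big(\omega+\min\{r,\log L\}\big)\Big). \tag{1}
$$

LiSP makes the discarded neurons linear, merges them into a few pass-through neurons, and recomputes the weights. The analysis rests on three observations:

1. Each layer, before and after pruning, is a gradient step on a convex potential followed by a linear contraction.
2. The output error is controlled by the total change of these potentials along the forward pass, in which errors from different layers cancel.
3. The pre-activations of all layers can be encoded together, at almost the cost of encoding one layer.

To our knowledge, (1) is the first uniform guarantee for deep networks that is nearly linear in the stable rank, and the first that is polynomial in $r$ and $1/\varepsilon$ regardless of depth and dimension.

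## 2. Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $e_i$ for the standard basis vectors, and $\mathcal B$ for the unit ball of the input space. The stable rank of a nonzero matrix $W$ is $\|W\|_F^2/\|W\|^2$, which is at most its rank. The letter $C$ denotes an absolute constant that may change between occurrences. The notation $\widetilde{\mathcal O}$ hides logarithms of $r$, $L$ and $1/\varepsilon$.

**Network Architecture.** The dense network has $L\ge1$ hidden layers of widths $d_1,\dots,d_L$ and a vector output:

$$
z^{(1)}=W^{(0)}x+b^{(0)},\qquad z^{(\ell+1)}=W^{(\ell)}\sigma(z^{(\ell)})+b^{(\ell)},\qquad f(x)=z^{(L+1)}.
$$

We take every $W^{(\ell)}$ to be nonzero, since otherwise $f$ is constant. Let $r$ bound their stable ranks, and put $\Lambda_\ell=\prod_{k<\ell}\|W^{(k)}\|$ and $\Lambda=\Lambda_{L+1}$. Our only assumption concerns the activation.

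**Assumption 1.** All difference quotients of $\sigma$ lie in $[-1/8,1]$, and $\sigma(t)-\sigma(-t)=c_\sigma t$ for a constant $c_\sigma\ne0$.

This holds for ReLU, leaky ReLU and softplus. It holds for GELU and SiLU once their Lipschitz constants are moved into the weights. The second condition serves only to build a linear unit from two neurons.

Centering and rescaling remove the biases. Define

$$
\bar y_\ell=\frac{z^{(\ell)}(x)-z^{(\ell)}(0)}{\Lambda_\ell},\qquad \bar W_\ell=\frac{W^{(\ell)}}{\|W^{(\ell)}\|},\qquad \phi_{\ell,i}(t)=\frac{\sigma(z_i^{(\ell)}(0)+\Lambda_\ell t)-\sigma(z_i^{(\ell)}(0))}{\Lambda_\ell}.
$$

Then $\bar y_1=\bar W_0x$, $\ \bar y_{\ell+1}=\bar W_\ell\phi_\ell(\bar y_\ell)$ and $f(x)=f(0)+\Lambda\bar y_{L+1}$. The *nonlinear part* of a neuron and its *potential* are

$$
n_{\ell,i}(t)=\tfrac89\big(t-\phi_{\ell,i}(t)\big),\qquad \Phi_{\ell,i}(t)=\int_0^t n_{\ell,i}(u)\,du .
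$$

Each $n_{\ell,i}$ is nondecreasing, is $1$-Lipschitz, and vanishes at zero. The maps $\phi_\ell$ and $n_\ell$ act coordinatewise.

## 3. Related Work

**Pruning.** Structured methods remove whole neurons or filters (Li et al., 2016), often refitting the weights that remain (He et al., 2017). Replacing activations by linear maps has been used empirically for certified robustness (Chen et al., 2022) and private inference (Cho et al., 2022). LiSP uses both refitting and linearization.

**Provable Pruning.** Most guarantees refer to a dataset or an input distribution (Arora et al., 2018; Liebenwein et al., 2019; Suzuki et al., 2020; Ye et al., 2020; El Cheairi et al., 2025). The closest to ours is due to Shamir (2026). On the way to a sample complexity bound, he obtains width $\mathcal O(r/\varepsilon^2+r\log(2Lr))$ with root-mean-square error $\varepsilon\Lambda$ on a sample, for general Lipschitz activations. He charges each layer's error to the squared norm which that layer destroys, and we use this accounting as well.

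Uniform guarantees are scarcer. The coresets of Mussay et al. (2019) have sizes that depend on the dimension of the layer's input. Wang, Wang and Ziyin (2026) obtain width $\mathcal O((\log(L/\varepsilon))^{d_{in}})$ in input dimension $d_{in}$, for analytic activations and with constants depending on the network. For one hidden layer, sampling in the style of Maurey and Barron (Barron, 1993) gives error of order $\|W^{(0)}\|_F\|W^{(1)}\|_F/\sqrt s$. This corresponds to width $r^2/\varepsilon^2$, and adding such errors over the layers costs a further factor $L^2$. For the linear problem of approximating a matrix product, $\mathcal O(r/\varepsilon^2)$ terms suffice (Cohen et al., 2016).

**Sparsification and Online Learning.** Repeated random halving goes back to Talagrand (1990) and Rudelson (1999). Layers have been studied as averaged operators by Combettes and Pesquet (2020), and designed as convex gradient steps by Meunier et al. (2022). Zhang (2002) derives covering numbers from mistake bounds. We combine that idea with the tracking of a target under contractive dynamics (Hall and Willett, 2015) and with sequential chaining (Rakhlin et al., 2015).

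## 4. Methodology

Fix $\varepsilon\in(0,1/2]$ and a sufficiently large absolute constant $C_0$. The constants $C$ below never depend on $C_0$. Set

$$
\tau=\frac\varepsilon4,\qquad \rho=\frac r{\tau^2},\qquad s_0=C_0\frac{r}{\varepsilon^2}\min\{L,\varepsilon^{-2}\}\,\omega^2\big(\omega+\min\{r,\log L\}\big),\qquad s=s_0+2\rho .
$$

Let $M_\ell$ be $\bar W_\ell$ with all singular values at most $\tau$ set to zero, so that $\operatorname{rank}M_\ell\le\rho$. Let $P_\ell$ be the orthogonal projection onto $\mathcal E_\ell=\operatorname{range}(M_{\ell-1})+\operatorname{range}(M_\ell^\top)$, a space of dimension at most $2\rho$.

Give each neuron a *gain* $w_{\ell,i}\ge0$. The *trajectory* $y^w(x)=(y_1,\dots,y_{L+1})$ of an input $x$ is defined by

$$
v_0=x,\qquad y_\ell=M_{\ell-1}v_{\ell-1},\qquad v_\ell=G^w_\ell(y_\ell):=y_\ell-P_\ell\operatorname{diag}(w_\ell)\,n_\ell(y_\ell). \tag{2}
$$

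Since $M_\ell P_\ell=M_\ell$, the constant gains $w\equiv9/8$ give $y_{\ell+1}=M_\ell\phi_\ell(y_\ell)$, the dense network with truncated weights. A neuron of gain zero is linear. LiSP drives most gains to zero, guided by the *importance*

$$
q_{\ell,i}=\|M_{\ell-1}^\top e_i\|^2+\|M_\ell e_i\|^2+\tau^2\|P_\ell e_i\|^2 .
$$

> **Algorithm 1: LiSP**
>
> Set $w\equiv 9/8$ and $m=\max_\ell d_\ell$. While $m>s_0$, perform the following *round*.
>
> 1. Set $\kappa=20r/m$ and $\gamma_m=\sqrt{50\rho\log(16\rho)/m}$.
> 2. Independently for each layer with $d_\ell>s$ and $|\operatorname{supp}w_\ell|>3m/4$:
>    - **Step I (Selecting Candidates).** Let $\mathcal I_\ell=\{i\in\operatorname{supp}w_\ell: w_{\ell,i}q_{\ell,i}\le\kappa\}$.
>    - **Step II (Drawing Signs).** Draw independent uniform signs $\xi_{\ell,i}$, $i\in\mathcal I_\ell$. Redraw them all until $|\sum_i\xi_{\ell,i}|\le|\mathcal I_\ell|/2$ and $\|\sum_i\xi_{\ell,i}w_{\ell,i}P_\ell e_ie_i^\top P_\ell\|\le\gamma_m$.
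>    - **Step III (Updating Gains).** Replace $w_{\ell,i}$ by $(1+\xi_{\ell,i})w_{\ell,i}$ for $i\in\mathcal I_\ell$.
> 3. Replace $m$ by $7m/8$.
>
> After the last round, return $\tilde f(x)=f(0)+\Lambda y^w_{L+1}(x)$.

**Why the Method Works.** On $\mathcal E_\ell$, the map $G_\ell^w$ is a gradient step on the convex function $\sum_iw_{\ell,i}\Phi_{\ell,i}(y_i)$. Step II keeps this function smooth enough for the step to be $1$-Lipschitz, so no later layer can amplify an error. Step III changes the function by a random amount of mean zero. Step I ensures that no single neuron contributes much to this change.

### 4.1 Implementation

The function $\tilde f$ is an ordinary network with activation $\sigma$. A layer with $d_\ell\le s$ keeps its gains and all its neurons.

For any other layer, choose a set $\mathcal R_\ell$ of at most $\rho$ coordinates that determine every vector in $\operatorname{range}(M_{\ell-1})$ linearly. Keep the neurons in $\operatorname{supp}(w_\ell)\cup\mathcal R_\ell$, with pre-activations $z_i=z_i^{(\ell)}(0)+\Lambda_\ell y_{\ell,i}$. For each $i\in\mathcal R_\ell$, add a copy with pre-activation $-z_i$.

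Because $\sigma(z_i)-\sigma(-z_i)=c_\sigma z_i$, the whole vector $y_\ell$ is an affine function of the outputs of these neurons. So are the values $n_{\ell,i}(y_{\ell,i})$ for $i\in\operatorname{supp}w_\ell$, and hence so is $y_{\ell+1}$. These affine maps supply the new weights and biases. The layer has at most $|\operatorname{supp}w_\ell|+2\rho$ neurons. If $f$ has no biases and $\sigma(0)=0$, then $\tilde f$ has no biases either.

### 4.2 Computational Complexity

Let $d$ be the largest dimension in the network. There are $\mathcal O(\log d)$ rounds, and by Lemma 3 below, Step II needs at most two draws in expectation. Counting a singular value decomposition as $\mathcal O(d^3)$ operations, the expected cost is $\mathcal O(Ld^3\log(2d))$. No data are used.

## 5. Theoretical Results

Appendix A contains the proofs not given here. We begin with the truncation, whose error does not accumulate with depth.

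**Lemma 1.** *For $w\equiv9/8$ and all $x\in\mathcal B$, we have $\|y^w_{L+1}(x)-\bar y_{L+1}(x)\|\le\varepsilon/3$.*

Call the gains $w$ *admissible* if $\|P_\ell\operatorname{diag}(w_\ell)P_\ell\|\le5/4$ for every $\ell$.

**Lemma 2.** *If $w$ is admissible, each $G^w_\ell$ is $1$-Lipschitz on $\mathcal E_\ell$. Moreover, any two trajectories $y=y^w(x)$ and $\hat y=y^w(\hat x)$ satisfy*

$$
\sum_{\ell,i}w_{\ell,i}\,(y_{\ell,i}-\hat y_{\ell,i})\big(n_{\ell,i}(y_{\ell,i})-n_{\ell,i}(\hat y_{\ell,i})\big)\le\tfrac43\|x-\hat x\|^2 .
$$

**Lemma 3.** *Throughout Algorithm 1 the gains are admissible, and each draw in Step II is accepted with probability at least $1/2$. At termination, every layer with $d_\ell>s$ has at most $s_0$ nonzero gains.*

Now fix a round with parameter $m$, and condition on the earlier rounds. Let $w$ and $w'$ be the gains before and after it. Put $\mathcal I_\ell=\emptyset$ for skipped layers and $\mathcal I=\{(\ell,i):i\in\mathcal I_\ell\}$. For an array $y$ with entries indexed by $\mathcal I$, define

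$$
S(y)=\sum_{(\ell,i)\in\mathcal I}\xi_{\ell,i}w_{\ell,i}\Phi_{\ell,i}(y_{\ell,i}),\qquad g_\ell(y)=P_\ell\sum_{i\in\mathcal I_\ell}\xi_{\ell,i}w_{\ell,i}n_{\ell,i}(y_{\ell,i})e_i .
$$

Thus $S$ is the total change of the potentials, and $g_\ell$ is the change of the gradient in layer $\ell$. Let $V(y)$ be the concatenation of the vectors $M_\ell g_\ell(y)$ and $\tau g_\ell(y)$ over all layers. These quantities control the change of the output.

**Lemma 4.** *For every input $x$, the trajectories $y=y^w(x)$ and $y'=y^{w'}(x)$ satisfy*

$$
\|y'_{L+1}-y_{L+1}\|^2\le\min\Big\{L\|V(y)\|^2,\;\; 2S(y)-2S(y')+6\tau^{-2}\|V(y)\|^2\Big\}.
$$

The second bound has no factor of $L$. To use it for all inputs, we must cover the set of trajectories, including the trajectories $y'$, which depend on the signs. Call a random array *predictable* if its entries in layer $\ell$ depend only on the signs in layers before $\ell$. Define

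$$
\operatorname{dist}(y,\hat y)=\max_{(\ell,i)\in\mathcal I}\sqrt{w_{\ell,i}/\kappa}\;|y_{\ell,i}-\hat y_{\ell,i}|,\qquad K_m=\log m+\min\{r,\log L\}.
$$

**Lemma 5.** *Let $\bar w$ be either $w$ or $w'$. For each $j\ge0$ there is a family $\mathcal Y_j$ of at most $e^{H_j}$ predictable arrays, where $H_j=C\min\{4^jK_m,\rho j\}$ and $\mathcal Y_0=\{0\}$, with the following property. For every outcome of the signs and every $x\in\mathcal B$, some $\hat y\in\mathcal Y_j$ satisfies*

- *$\operatorname{dist}(\hat y,y^{\bar w}(x))\le2^{1-j}$, and*
- *each entry of $\hat y$ lies between $0$ and the corresponding entry of $y^{\bar w}(x)$.*

*For $\bar w=w$, the arrays are deterministic.*

The error of a round is measured by $\eta_m=\sqrt{rK_m/m}\,\log m$. We record how small it is. Since $s_0\le C_0(2r/\varepsilon)^8$, we have $\log s_0\le(8+\log C_0)\omega$. Also, $\log m/\log s_0\le(m/s_0)^{1/6}$ whenever $m\ge s_0\ge e^6$. Therefore

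$$
\eta_m\le\frac{c_0\,\varepsilon}{\sqrt{\min\{L,\varepsilon^{-2}\}}}\Big(\frac{s_0}m\Big)^{1/4},\qquad c_0=\frac{(8+\log C_0)^{3/2}}{\sqrt{C_0}}, \tag{3}
$$

and $c_0$ is as small as we wish when $C_0$ is large.

**Lemma 6.** *With probability at least $1-1/m$, for all $x\in\mathcal B$,*

$$
|S(y^w(x))|+|S(y^{w'}(x))|+\|V(y^w(x))\|\le C\eta_m .
$$

Summing over the rounds gives the main result.

**Theorem 7.** *Let $f$ be a network with $L$ hidden layers and stable ranks at most $r$, whose activation satisfies Assumption 1, and let $\varepsilon\in(0,1/2]$. LiSP returns a $\Lambda$-Lipschitz network $\tilde f$ with the same depth and activation. Its $\ell$-th hidden layer has at most $\min\{d_\ell,s\}$ neurons, where $s$ satisfies (1). With probability at least $1-8/s_0$,*

$$
\sup_{\|x\|\le1}\|f(x)-\tilde f(x)\|\le\varepsilon\Lambda .
$$

*Proof.* The width bound follows from Lemma 3 and Section 4.1, and the Lipschitz bound from Lemmas 2 and 3.

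The values of $m$ in the rounds exceed $s_0$ and form a geometric sequence of ratio $7/8$. Hence the conclusion of Lemma 6 holds in all rounds with probability at least $1-8/s_0$. On this event, Lemma 4 shows that round $m$ moves $y_{L+1}$, uniformly on $\mathcal B$, by at most

$$
C\min\big\{\sqrt L\,\eta_m,\ \sqrt{\eta_m}+\eta_m/\tau\big\}.
$$

Apply (3) to the first term if $L\le\varepsilon^{-2}$, and to the second term otherwise. In both cases the result is at most $C\sqrt{c_0}\,\varepsilon\,(s_0/m)^{1/8}$. The sum over the rounds is at most $C\sqrt{c_0}\,\varepsilon\le\varepsilon/2$. Adding the truncation error from Lemma 1 and multiplying by $\Lambda$ completes the proof. ∎

In the setting of i-SpaSP, $f$ is a ReLU network without biases. Both $f$ and $\tilde f$ are then positively homogeneous, so one pruned network satisfies

$$
\|f(X)-\tilde f(X)\|_F\le\varepsilon\Lambda\|X\|_F\qquad\text{for every data matrix }X .
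$$

No method can reduce the factor $r/\varepsilon^2$ in (1), even with arbitrary retraining.

**Theorem 8.** *Let $0<\varepsilon\le1/4$, let $r\ge1/(8\varepsilon^2)$ be an integer, and let $L\ge1$. There is a ReLU network $f$ with $L$ hidden layers, $\Lambda=1$ and stable ranks at most $r$ with the following property. Every feed-forward network that is within $\varepsilon$ of $f$ on $\mathcal B$, whatever its depth, weights and activation, has at least $r/(128\varepsilon^2)$ neurons in its last hidden layer.*

In this range of parameters, the worst-case width for uniform pruning at bounded depth is therefore $r/\varepsilon^2$ up to logarithmic factors.

## 6. Conclusion

A deep network can be pruned, efficiently and without data, to a width nearly linear in its stable rank, while its Lipschitz bound and its values on the whole unit ball are preserved. At fixed accuracy, depth costs at most a logarithmic factor.

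The result has three limitations. The error is measured against $\Lambda$, which suits Lipschitz-constrained networks but can far exceed the outputs of unconstrained ones. LiSP recomputes weights and uses sign-flipped copies of some neurons, so its output is not simply a masked version of the dense network. Finally, the upper and lower bounds differ by the factor $\min\{L,\varepsilon^{-2}\}$ and by logarithms, and we do not know whether these are necessary.

## Appendix A. Main Proofs

We omit the indices $\ell$ and $i$ when they are clear.

### A.1 Properties of the Potentials and of Random Signs

**Potentials.** For real $t,t'$, put $\Delta=t'-t$, $\ \delta=n(t')-n(t)$ and $B=\Phi(t')-\Phi(t)-n(t)\Delta$. Then

$$
\delta^2/2\le B\le\Delta\delta-\delta^2/2 . \tag{4}
$$

Indeed, $B=\int_t^{t'}(n(u)-n(t))\,du$. If $t<t'$, the integrand is at least $\max\{0,\delta-(t'-u)\}$, which gives the lower bound. The case $t>t'$ is symmetric. Exchanging $t$ and $t'$ replaces $B$ by $\Delta\delta-B$, which gives the upper bound. In particular,

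$$
\delta^2\le\Delta\delta,\qquad n(t)^2\le2\Phi(t)\le2t\,n(t). \tag{5}
$$

**Conditioned signs.** Let $\xi$ be a uniform sign vector, and let $\mathcal A$ be an event of probability at least $1/2$ that is invariant under $\xi\mapsto-\xi$. For every vector $c$, matrix $A$, and $\theta\ge0$ with $\theta\|A\|^2\le1/4$,

$$
\mathbb E[e^{\langle\xi,c\rangle}\mid\mathcal A]\le e^{\|c\|^2},\qquad \mathbb E[e^{\theta\|A\xi\|^2}\mid\mathcal A]\le e^{4\theta\|A\|_F^2}. \tag{6}
$$

To see this, note that any $\psi\ge1$ satisfies $\mathbb E[\psi\mid\mathcal A]\le1+2(\mathbb E\psi-1)\le(\mathbb E\psi)^2$. For the first bound, symmetry lets us take $\psi=\cosh\langle\xi,c\rangle$, whose mean is at most $e^{\|c\|^2/2}$. For the second, let $\zeta$ be a standard Gaussian vector. Then

$$
\mathbb Ee^{\theta\|A\xi\|^2}=\mathbb Ee^{\sqrt{2\theta}\langle\zeta,A\xi\rangle}\le\mathbb Ee^{\theta\|A^\top\zeta\|^2}=\det(I-2\theta AA^\top)^{-1/2}\le e^{2\theta\|A\|_F^2}.
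$$

**Published results.** We use the following standard facts.

- *Matrix Rademacher series* (Tropp, 2012, Theorem 4.1). For symmetric $k\times k$ matrices $A_i$ and independent uniform signs, $\Pr(\|\sum_i\xi_iA_i\|\ge t)\le2k\exp\big(-t^2/(2\|\sum_iA_i^2\|)\big)$.
- *Sudakov's inequality* (Ledoux and Talagrand, 1991, Theorem 3.18). A bounded set $\mathcal T\subset\mathbb R^k$ has a Euclidean $\lambda$-net of size at most $\exp\big(C\lambda^{-2}(\mathbb E\sup_{u\in\mathcal T}\langle\zeta,u\rangle)^2\big)$.
- *Volume bound.* For $\lambda\le1$, the unit ball of $\mathbb R^k$ contains a $\lambda$-net of size at most $(3/\lambda)^k$.

### A.2 Proof of Lemma 1

Let $h_0=x$, $\ h_\ell=\phi_\ell(\bar y_\ell)$ for $1\le\ell\le L$, and $h_{L+1}=\bar y_{L+1}$. Let $y_\ell$ and $\hat h_\ell$ be the corresponding vectors in the truncated network. Then

$$
\bar y_{\ell+1}-y_{\ell+1}=M_\ell(h_\ell-\hat h_\ell)+(\bar W_\ell-M_\ell)h_\ell .
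$$

The two terms lie in orthogonal singular subspaces. All singular values of $\bar W_\ell$ are at most one, and each removed singular value $t$ satisfies $t^2\le\frac{\tau^2}{1-\tau^2}(1-t^2)$. Hence

$$
\|(\bar W_\ell-M_\ell)h_\ell\|^2\le\frac{\tau^2}{1-\tau^2}\big(\|h_\ell\|^2-\|\bar W_\ell h_\ell\|^2\big).
$$

The maps $\phi_\ell$ are $1$-Lipschitz and fix zero. It follows that

$$
\|h_{\ell+1}-\hat h_{\ell+1}\|^2\le\|h_\ell-\hat h_\ell\|^2+\frac{\tau^2}{1-\tau^2}\big(\|h_\ell\|^2-\|h_{\ell+1}\|^2\big).
$$

Summing over $0\le\ell\le L$ bounds the squared output error by $\tau^2/(1-\tau^2)\le\varepsilon^2/9$. ∎

### A.3 Proof of Lemma 2

Let $y,\hat y\in\mathcal E_\ell$, $\ \Delta=y-\hat y$ and $\delta=n(y)-n(\hat y)$. Admissibility means that $\|P\operatorname{diag}(\sqrt w)\|^2\le5/4$. Using $P\Delta=\Delta$ and then (5),

$$
\|G^w(y)-G^w(\hat y)\|^2\le\|\Delta\|^2-2\sum_iw_i\Delta_i\delta_i+\tfrac54\sum_iw_i\delta_i^2\le\|\Delta\|^2-\tfrac34\sum_iw_i\Delta_i\delta_i .
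$$

The last sum is nonnegative, so $G^w$ is $1$-Lipschitz. Since $\|M_\ell\|\le1$, these inequalities telescope along two trajectories and give the second claim. ∎

### A.4 Proof of Lemma 3

Initially $\|P\operatorname{diag}(w)P\|\le9/8$, and a round increases this norm by at most $\gamma_m$. The sum of $\gamma_m$ over the rounds is at most $16\gamma_{s_0}$, which is at most $1/8$ for large $C_0$. So the gains stay admissible.

Suppose that a layer with $d_\ell>s$ has at most $m$ nonzero gains at the start of a round, as it does initially. If the layer is skipped, it has at most $3m/4$ of them. Otherwise, admissibility gives

$$
\sum_iw_iq_i\le\tfrac54\big(\|M_{\ell-1}\|_F^2+\|M_\ell\|_F^2+2\rho\tau^2\big)\le5r .
$$

Thus at most $m/4$ neurons have $w_iq_i>\kappa$, and $m/2\le|\mathcal I_\ell|\le m$.

By Chebyshev's inequality, the first test in Step II fails with probability at most $4/|\mathcal I_\ell|\le1/4$. For the second test, the matrices $A_i=w_iPe_ie_i^\top P$, $i\in\mathcal I_\ell$, act on a space of dimension at most $2\rho$. They are positive semidefinite with $\|A_i\|\le\kappa/\tau^2$, so

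$$
\Big\|\sum_iA_i^2\Big\|\le\frac{5\kappa}{4\tau^2}=\frac{25\rho}m .
$$

The matrix Rademacher bound shows that this test fails with probability at most $4\rho/(16\rho)=1/4$.

An accepted draw sets at least $|\mathcal I_\ell|/4\ge m/8$ gains to zero. In either case the layer starts the next round with at most $7m/8$ nonzero gains, and induction finishes the proof. ∎

Both tests are invariant under $\xi_\ell\mapsto-\xi_\ell$. Therefore (6) applies to the accepted signs of each layer, and the signs of different layers are independent.

### A.5 Proof of Lemma 4

Fix a layer, write $y,y'$ for the two states in that layer, and put

$$
\Delta=y'-y,\qquad\delta=n(y')-n(y),\qquad p=P\operatorname{diag}(w')\delta,\qquad g=P\operatorname{diag}(w'-w)\,n(y).
$$

Here $g=g_\ell(y)$, and $G^{w'}(y')-G^w(y)=\Delta-p-g$.

Since $\Delta-p=G^{w'}(y')-G^{w'}(y)$, Lemma 2 gives

$$
\|y'_{\ell+1}-y_{\ell+1}\|\le\|y'_\ell-y_\ell\|+\|M_\ell g_\ell(y)\| .
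$$

As $y'_1=y_1$, summation and the Cauchy–Schwarz inequality prove the first bound.

For the second bound, let $S_\ell(u)=\sum_i(w'_i-w_i)\Phi_i(u_i)$ be the contribution of this layer to $S$. Let $B_i=\Phi_i(y'_i)-\Phi_i(y_i)-n_i(y_i)\Delta_i$ and $T=\sum_iw'_i\delta_i^2$. Since $P\Delta=\Delta$,

$$
-2\langle\Delta,g\rangle=2S_\ell(y)-2S_\ell(y')+2\sum_i(w'_i-w_i)B_i .
$$

We have $B_i\ge0$, and $w'_i\le2w_i$ implies $2(w'_i-w_i)\le w'_i$. By (4), the last term is therefore at most

$$
\sum_iw'_iB_i\le\langle\Delta,p\rangle-T/2 .
$$

Also, $\langle\Delta,p\rangle\ge T$ by (5), and $\|p\|^2\le\frac54T$ by admissibility. Combining these facts with $\|p+g\|^2\le\frac65\|p\|^2+6\|g\|^2$ gives

$$
\begin{aligned}
\|\Delta-p-g\|^2&=\|\Delta\|^2-2\langle\Delta,p\rangle-2\langle\Delta,g\rangle+\|p+g\|^2\\
&\le\|\Delta\|^2+2S_\ell(y)-2S_\ell(y')-\tfrac32T+\tfrac65\|p\|^2+6\|g\|^2\\
&\le\|\Delta\|^2+2S_\ell(y)-2S_\ell(y')+6\|g\|^2 .
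\end{aligned}
$$

The left side is at least $\|y'_{\ell+1}-y_{\ell+1}\|^2$. Sum over the layers and use $\tau^2\sum_\ell\|g_\ell(y)\|^2\le\|V(y)\|^2$. ∎

### A.6 Proof of Lemma 5

For $(\ell,i)\in\mathcal I$, let $a_{\ell,i}=\sqrt{w_{\ell,i}/\kappa}\,M_{\ell-1}^\top e_i$. Step I gives $\|a_{\ell,i}\|\le1$. Along a trajectory with gains $\bar w$,

$$
\sqrt{w_{\ell,i}/\kappa}\;y_{\ell,i}=\langle a_{\ell,i},v_{\ell-1}\rangle. \tag{7}
$$

All maps in (2) are $1$-Lipschitz and fix zero. So $\operatorname{dist}(0,y^{\bar w}(x))\le1$ on $\mathcal B$, which settles $j=0$.

For $j\ge1$, put $\lambda=2^{-j}$. We construct three predictable families, each of which approximates every trajectory within distance $\lambda$.

**(a) Tracking the trajectory.** A *code* is a list of at most $\lambda^{-2}$ triples $(\ell,i,\pm)$ with $(\ell,i)\in\mathcal I$. There are at most $(2Lm+1)^{\lambda^{-2}}$ codes. To decode one, start from $\hat v=0$ and do the following for $\ell=1,\dots,L$:

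1. Add $\pm\lambda a_{\ell,i}$ to $\hat v$ for each listed triple in layer $\ell$.
2. Set $\hat y_\ell=M_{\ell-1}\hat v$.
3. Replace $\hat v$ by $G_\ell^{\bar w}(\hat y_\ell)$.

For a fixed code, the array $\hat y$ is predictable.

Given $x$ and the signs, we build a code while decoding it. In layer $\ell$, as long as some $i\in\mathcal I_\ell$ has $|\langle a_{\ell,i},v_{\ell-1}-\hat v\rangle|>\lambda$, append the triple carrying the sign of this inner product and update $\hat v$. Each such correction lowers $\|v_{\ell-1}-\hat v\|^2$ by more than $2\lambda^2-\lambda^2=\lambda^2$.

This squared distance starts at $\|x\|^2\le1$. By Lemma 2, it does not increase from one layer to the next. Hence *all layers together* need at most $\lambda^{-2}$ corrections. By (7), the decoded array is within distance $\lambda$ of the trajectory.

**(b) Covering the first layer.** Since $\mathbb E\|M_0^\top\zeta\|\le\sqrt r$, Sudakov's inequality gives a $(\lambda/2)$-net of $M_0\mathcal B$ of size at most $e^{Cr/\lambda^2}$. Classify each $x\in\mathcal B$ by a nearest net point to $M_0x$ and by the first-layer part of its code in (a) at resolution $\lambda/2$. Neither depends on the signs, and there are at most $e^{C(r+\log m)/\lambda^2}$ classes.

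If $x$ and $\hat x$ lie in the same class, then $|\langle a_{1,i},x-\hat x\rangle|\le\lambda$ for $i\in\mathcal I_1$. Also $\|M_0(x-\hat x)\|\le\lambda$, so their states $v_\ell$ differ by at most $\lambda$ for all $\ell\ge1$. By (7), their trajectories are within distance $\lambda$. Take the trajectory of one fixed input from each class. Such a trajectory is predictable.

**(c) Using the rank.** A trajectory depends only on the projection of $x$ onto the row space of $M_0$, which has dimension at most $\rho$. Take the trajectories of a $\lambda$-net of the unit ball of this space. There are at most $(3/\lambda)^\rho\le e^{2\rho j}$ of them.

The smallest of the three families has size at most $e^{H_j}$. In each of its arrays, move the entry $(\ell,i)$ toward zero by $\lambda\sqrt{\kappa/w_{\ell,i}}$, stopping at zero. An array that was within distance $\lambda$ of a trajectory is now within distance $2\lambda$, and its entries lie between zero and those of the trajectory. Predictability is preserved. If $\bar w=w$, no step of the construction uses the signs. ∎

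### A.7 Proof of Lemma 6

Put $t_j=2H_j+j+\log(8m)$ and $J=\lceil\log_2m\rceil$. Use $H_j\le C4^jK_m$ for $j\le J$ and $H_j\le C\rho j$ for $j>J$. As $\rho\le m$, this gives

$$
\sum_{j\ge1}2^{-j}\sqrt{t_j}\le C\sqrt{K_m}\log m . \tag{8}
$$

For a trajectory $y=y^{\bar w}(x)$ with $x\in\mathcal B$, let $y^j\in\mathcal Y_j$ be its approximations from Lemma 5. Their entries all lie between $0$ and those of $y$, so $\operatorname{dist}(y^j,y^{j-1})\le4\cdot2^{-j}$. Define

$$
Q(y)=\sum_{(\ell,i)\in\mathcal I}w_{\ell,i}\,n_{\ell,i}(y_{\ell,i})^2 .
$$

**Bounding $S$.** For predictable arrays $u$ and $\hat u$, we have $S(u)-S(\hat u)=\langle\xi,c\rangle$, where $c=w(\Phi(u)-\Phi(\hat u))$ entrywise. The array $c$ is predictable. Applying (6) one layer at a time gives

$$
\mathbb E\exp\big(\pm\theta\langle\xi,c\rangle-\theta^2\|c\|^2\big)\le1\qquad(\theta>0).
$$

By Markov's inequality, $|S(u)-S(\hat u)|\le\theta\|c\|^2+t/\theta$ except with probability $2e^{-t}$.

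Apply this to all pairs in $\mathcal Y_j\times\mathcal Y_{j-1}$, for all $j\ge1$ and both choices of $\bar w$, with $t=t_j$ and $\theta=2^j\sqrt{t_j}/(4\sqrt\kappa)$. The total failure probability is at most $4\sum_{j\ge1}e^{-j}/(8m)<1/(2m)$.

For the pair $(y^j,y^{j-1})$, monotonicity of $n$ gives $|c|\le w\,|n(y)|\,|y^j-y^{j-1}|$ entrywise. Hence $\|c\|^2\le16\kappa4^{-j}Q(y)$, and

$$
|S(y^j)-S(y^{j-1})|\le4\sqrt\kappa\,2^{-j}\sqrt{t_j}\,\big(Q(y)+1\big).
$$

We have $S(y^0)=0$ and $S(y^j)\to S(y)$. Summing over $j$ and using (8),

$$
|S(y)|\le\alpha\big(Q(y)+1\big),\qquad\alpha=C\eta_m . \tag{9}
$$

It remains to bound $Q(y)$. If $\bar w=w$, Lemma 2 with $\hat x=0$ and (5) give $Q(y)\le4/3$. If $\bar w=w'$, the same two facts give

$$
Q(y)\le2\sum_{\mathcal I}w\,\Phi(y)=2\sum_{\mathcal I}w'\,\Phi(y)-2S(y)\le\tfrac83+2|S(y)| .
$$

By (3), $\alpha\le1/4$ for large $C_0$. In both cases, (9) yields $|S(y)|\le8\alpha$.

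**Bounding $V$.** Now $\bar w=w$, so all arrays are deterministic. Let $N_\ell$ be $M_\ell$ stacked on $\tau P_\ell$. Then $N_\ell=N_\ell P_\ell$ and $\|N_\ell\|^2\le2$. Admissibility and Step I give

$$
\|N_\ell\operatorname{diag}(\sqrt{w_\ell})\|^2\le3,\qquad w_{\ell,i}\|N_\ell e_i\|^2\le\kappa\quad(i\in\mathcal I_\ell). \tag{10}
$$

Let $u,\hat u$ be arrays with $\operatorname{dist}(u,\hat u)\le\lambda$, and let $\delta=n(u)-n(\hat u)$. The $\ell$-th block of $V(u)-V(\hat u)$ is $A_\ell\xi_\ell$, where $A_\ell$ has columns $w_{\ell,i}\delta_{\ell,i}N_\ell e_i$ for $i\in\mathcal I_\ell$. By (10),

$$
\|A_\ell\|^2\le3\kappa\lambda^2,\qquad\sum_\ell\|A_\ell\|_F^2\le\kappa\sum_{\mathcal I}w\,\delta^2 .
$$

Apply (6) with $\theta=1/(12\kappa\lambda^2)$, multiply over the independent layers, and use Markov's inequality. Except with probability $e^{-t}$,

$$
\|V(u)-V(\hat u)\|^2\le4\kappa\sum_{\mathcal I}w\,\delta^2+12\kappa\lambda^2t . \tag{11}
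$$

Let $\mathcal N$ be a $2^{-J}$-net of the unit ball of the row space of $M_0$, with $|\mathcal N|\le e^{2\rho J}$. For the trajectories $y=y^w(\hat x)$ with $\hat x\in\mathcal N$, apply (11) to two kinds of pairs:

- the pairs $(y^j,y^{j-1})$ for $1\le j\le J$, of which there are at most $e^{2H_j}$ at level $j$, with $\lambda=4\cdot2^{-j}$ and $t=t_j$;
- the pairs $(y,y^J)$, with $\lambda=2^{1-J}$ and $t=2\rho J+\log(8m)$.

The total failure probability is less than $1/(2m)$. For each pair, $|\delta|\le|n(y)|$ entrywise, so $\sum_{\mathcal I}w\delta^2\le Q(y)\le4/3$. Since $V(0)=0$, the triangle inequality and (8) give

$$
\|V(y^w(\hat x))\|\le C\sqrt\kappa\,\big(J+\sqrt{K_m}\log m\big)\le C\eta_m\qquad(\hat x\in\mathcal N).
$$

Finally, let $x\in\mathcal B$. We may take $x$ in the row space of $M_0$ and choose $\hat x\in\mathcal N$ with $\|x-\hat x\|\le2^{-J}\le1/m$. Put $\delta=n(y^w(x))-n(y^w(\hat x))$. For every outcome of the signs, (10), (5) and Lemma 2 give

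$$
\|V(y^w(x))-V(y^w(\hat x))\|^2\le3\sum_{\mathcal I}w\,\delta^2\le4\|x-\hat x\|^2\le4\eta_m^2 .
$$

The bound on $V$ therefore holds on all of $\mathcal B$. Together with the bound on $S$, this proves the lemma. ∎

### A.8 Proof of Theorem 8

First let $L=1$, and take the input dimension to be $r$. Index the hidden neurons by $u\in\{\pm1\}^r$, and let $W^{(0)}$ have rows $2^{-r/2}u^\top$. Its columns are orthonormal, so it has norm one and stable rank $r$.

Let $N=\lfloor(r-1)/(16\varepsilon^2)\rfloor$. The hypotheses imply $r\ge2$ and $r/(64\varepsilon^2)\le N\le\binom r2$. Choose a set $\mathcal P$ of $N$ pairs $\{j,k\}$ of input coordinates. Let $W^{(1)}$ have one row with all entries $2^{-r/2}$ and, for each $\{j,k\}\in\mathcal P$, one row with entries $4\varepsilon\,2^{-r/2}u_ju_k$. These rows are orthogonal, so $\|W^{(1)}\|=1$ and $\|W^{(1)}\|_F^2=1+16\varepsilon^2N\le r$. All biases are zero.

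At the unit vectors $x_\pm=(e_j\pm e_k)/\sqrt2$,

$$
\sigma(\langle u,x_\pm\rangle)=\frac{\langle u,x_\pm\rangle}2+\frac{1\pm u_ju_k}{2\sqrt2}.
$$

Orthogonality of the characters of the cube gives $f(x_+)-f(x_-)=2\sqrt2\,\varepsilon\,e_{\{j,k\}}$ for every $\{j,k\}\in\mathcal P$.

Suppose that a network with $s'$ neurons in its last hidden layer is within $\varepsilon$ of $f$ on $\mathcal B$. Differences of its outputs lie in a subspace of dimension at most $s'$. Let $\Pi$ be the orthogonal projection onto this subspace. Each vector $2\sqrt2\,\varepsilon\,e_{\{j,k\}}$ is within $2\varepsilon$ of the subspace, so $\|\Pi e_{\{j,k\}}\|^2\ge1/2$. Therefore

$$
s'\ge\operatorname{tr}\Pi\ge\frac N2\ge\frac r{128\varepsilon^2}.
$$

For $L>1$, prepend $L-1$ layers of width $r$ with identity weights. Give the first of them bias one in every coordinate, and cancel this shift in the bias of the wide layer. The added ReLUs act linearly on $\mathcal B$, so the values of $f$ on $\mathcal B$, the product $\Lambda$ and the bound on the stable ranks are unchanged. ∎
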